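# Large margin methods beyond compact formulations: Exponentiated gradient training and tight semidefinite lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A large-margin problem with exponentially many labels can be rewritten as a convex program over marginals, or solved by exponentiated gradient (EG) updates, which need only expectations under Gibbs distributions. We prove that the second method can be exponentially more powerful than every linear or semidefinite version of the first. The model is boundary prediction on a $k\times k$ grid. With the F-measure loss, or with slack rescaling, EG trains this model in polynomial time, while any formulation that approximates the hinge loss to inverse polynomial accuracy has size $2^{\Omega(k)}$. This matches the size given by dynamic programming. For losses that are a continuous function of Hamming distance we give a complete classification: the size is polynomial if the function is convex, and $2^{\Theta(k)}$ otherwise. The proofs rest on a tight bound for the positive semidefinite rank of parity checks in a planar grid.

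## 1 Introduction

In structured classification the label of an input is a combinatorial object, such as a parse tree or a segmentation of an image. The large-margin training problem has one dual variable for each label, so it is too large to write down.

Taskar, Guestrin and Koller [20] dealt with this by passing to marginals, which for graphs of small tree-width are described by polynomially many linear constraints. Bartlett, Collins, McAllester and Taskar [4] kept all the dual variables, stored them as a Gibbs distribution, and applied EG updates. Their method needs an algorithm for Gibbs expectations, but no description of the marginal polytope.

Does the second method reach problems that the first cannot? The standard examples do not decide this. Bounded tree-width models, context-free grammars, spanning trees and planar Ising models all have both efficient expectations and small linear formulations. Bipartite matchings have a small formulation although exact expectations are #P-hard [19].

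We give two results. The first answers the question for boundary prediction with a planar Ising model, a task studied in [18]. EG runs in polynomial time for every loss determined by the numbers of correct and incorrect boundary edges. In contrast, a continuous function of Hamming distance admits a formulation of polynomial size if and only if it is convex. For all other such losses, for the F-measure, and for the slack rescaling of [21], the size must be exponential in the tree-width. This holds for arbitrary auxiliary variables and semidefinite constraints.

The second result is the source of this bound. For even $k$, adding one parity constraint to the cut polytope of the $k\times k$ grid raises its semidefinite extension complexity from polynomial to $2^{\Theta(k)}$. Its partition function is still a difference of two Pfaffians.

Exponential lower bounds on linear formulations are known for perfect matchings [17], for bipartite matchings with a parity constraint [11], and for marginal polytopes of planar models with node potentials [1]. Semidefinite bounds are known for cuts and constraint satisfaction [13, 12], and recently for perfect matchings [15]. Exact weighted counting is #P-hard in these cases, so they do not separate formulations from EG. Other work shows that efficient counting can require subtraction [22, 6]. This excludes dynamic programs, but not linear programs.

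Our parity inequalities are analogues of those in [11]. Our proof follows the plan of [15]: average the matrix factors without changing the slack, control the Frobenius norm of a weighted Gram matrix, and apply a functional of Grigoriev's type [10] on an expander. That construction assigns disjoint vertex sets to the nodes of the expander and joins them directly, which planarity forbids. We instead let the sets overlap, and use so few of their vertices that they can cross. This puts an expander with $\Omega(k)$ nodes into a grid of side $k$. The random choices then depend on one another, so we prove an adaptive form of the smoothing theorem of [15], by a shorter argument based on matrix square roots.

The lower bounds concern inverse polynomial accuracy and feasible sets that do not depend on the feature vectors, as in [20]. They do not restrict cutting-plane methods. We leave open whether a model with efficient exact expectations can resist all small formulations at constant relative accuracy.

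## 2 The General Setting

We are given examples $(x_i,y_i)$, $i=1\ldots n$. For example $i$, each label $y$ has a loss $L_i(y)$ and a vector $\nu_i(y)$ indexed by parts. Usually $\nu_i(y)$ is the indicator of the parts of $y$ minus that of $y_i$. A weight vector $\mathbf w$ gives part $e$ the score $\theta_{i,e}(\mathbf w)=\langle \mathbf w,\phi(x_i,e)\rangle$, where $\|\phi(x_i,e)\|\le1$. The training problem is to find the minimizer $\mathbf w^*$ of

$$\frac12\|\mathbf w\|^2+C\sum_i h_i(\theta_i(\mathbf w)),\qquad h_i(\theta)=\max_y\big(L_i(y)+\langle\theta,\nu_i(y)\rangle\big).\tag{1}$$

The dual has a distribution $\alpha_i$ over labels for each example. Writing $(\mu_i,\lambda_i)$ for the mean of $(\nu_i,L_i)$ under $\alpha_i$, it maximizes

$$Q(\alpha)=C\sum_i\lambda_i-\frac12\|\mathbf w(\alpha)\|^2,\qquad \mathbf w(\alpha)=-C\sum_{i,e}\mu_{i,e}\,\phi(x_i,e).\tag{2}$$

When discussing one example we drop $i$ and call the true label $y^*$.

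### 2.1 Models for boundary prediction

A label $y$ assigns a bit to each vertex of the $k\times k$ grid, and labels are added modulo 2. The parts are the $N=2k(k-1)$ edges. The *boundary* $b(y)\in\{0,1\}^N$ indicates the edges whose ends have different bits. The Hamming distance to the true boundary is $H(y)=|b(y+y^*)|$. In each model below,

$$\nu(y)=\sigma(y)\,\big(b(y)-b(y^*)\big).$$

**Example 1: Functions of Hamming distance.** Fix a continuous $\varphi:[0,1]\to[0,1]$ with $\varphi(0)=0$. Take $L(y)=\varphi(H(y)/N)$ and $\sigma=1$. This includes the Hamming loss and its truncations.

**Example 2: F-measure.** For nonconstant $y^*$, take $L(y)=H(y)/(|b(y)|+|b(y^*)|)$ and $\sigma=1$. This loss is one minus the F-measure of the predicted boundary.

**Example 3: Slack rescaling.** Take $L(y)=\sigma(y)=H(y)/N$. This is the objective of [21] with the Hamming loss.

The *class* of $y$ is the pair consisting of the numbers of its boundary edges inside and outside $b(y^*)$. In all three examples, $L$ and $\sigma$ depend only on the class.

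### 2.2 Formulations in terms of marginals

The pair $(\mu,\lambda)$ in (2) ranges over the convex hull $\mathcal M$ of the points $(\nu(y),L(y))$. A *formulation of size $r$* is a set $\mathcal K\supseteq\mathcal M$ that is an affine image of an affine slice of the cone of $r\times r$ positive semidefinite (PSD) matrices. A projection of a polytope with $r$ facets is a special case, which we call *linear*. The set may depend on $k$, $y^*$ and the loss, and need not be efficiently constructible.

Using $\mathcal K$ in the dual replaces the hinge loss $h$ in (1) by

$$h_{\mathcal K}(\theta)=\sup_{(\mu,\lambda)\in\mathcal K}\big(\lambda+\langle\theta,\mu\rangle\big).$$

The formulation is *exact* if $h_{\mathcal K}=h$.

The *PSD rank* of a matrix is the least $r$ for which its entries can be written as $\operatorname{tr}(A_aB_z)$ with $r\times r$ PSD matrices. We use the standard factorization theorem [9] in the following form.

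**Fact 1.** *If the affine functions $f_a$ are nonnegative on a set $\mathcal K$ of size $r$, and the points $p_z$ lie in $\mathcal K$, then the matrix $(f_a(p_z))$ has PSD rank at most $r+1$.*

## 3 EG updates for the grid

We count arithmetic operations, exponentials and evaluations of the loss at unit cost.

**Theorem 1.** *In Examples 1–3, EG finds $\mathbf w$ with $\|\mathbf w-\mathbf w^*\|\le\epsilon$ in time polynomial in $n$, $k$, $C$, $1/\epsilon$ and the feature dimension.*

*Proof.* Start from uniform distributions and take $\eta=1/(nC^2N^2)$. The Hessian of $Q$ has entries of absolute value at most $C^2N^2$. For this learning rate, the batch convergence theorem of [7] bounds the dual error after $T$ updates by $\sum_i\mathrm{KL}(\alpha_i^*\|\alpha_i^1)/(\eta T)\le nk^2/(\eta T)$. Expanding $Q$ about its maximizer shows that this error is at least $\frac12\|\mathbf w(\alpha)-\mathbf w^*\|^2$. So polynomially many updates suffice.

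An update multiplies $\alpha_{i,y}$ by $\exp\big(\eta C(L_i(y)+\langle\theta_i(\mathbf w(\alpha)),\nu_i(y)\rangle)\big)$ and renormalizes. Every iterate is therefore proportional to $\exp(\beta L(y)+\langle\theta,\nu(y)\rangle)$ for some $\beta,\theta$. Within one class, this is a known constant times $\prod_e t_e^{b_e(y)}$, with $t_e=\exp(\sigma\theta_e)$.

The polynomial $\mathcal Z(t)=\sum_y\prod_e t_e^{b_e(y)}$ is a planar Ising partition function, and is computed by a Pfaffian of order $O(k^2)$ [8]. Multiply $t_e$ by one indeterminate on the true boundary and by another elsewhere. The sum over a class is then a coefficient of a bivariate polynomial of degree at most $N$, found by interpolation. Repeating with $t_e=0$ gives the marginal of $e$ in the class. Summing over classes gives $\mu$, and hence the next update. ∎

## 4 The size of formulations

**Theorem 2.** *Consider the models of Section 2.1.*

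*(a) In Example 1 with convex $\varphi$, there is an exact linear formulation of size $O(k^8)$.*

*(b) In all three examples, there is an exact linear formulation of size $2^{O(k)}$.*

*(c) Take Example 1 with nonconvex $\varphi$ and any $y^*$, or Example 3 with any $y^*$, or Example 2 with any nonconstant $y^*$ that is constant on a square of side $\lfloor k/2\rfloor$. There are constants $c,R>0$, depending at most on $\varphi$, such that for all large $k$, every formulation satisfying*

$$h_{\mathcal K}(\theta)\le h(\theta)+k^{-9}\qquad\text{whenever }\|\theta\|_\infty\le R$$

*has size at least $2^{ck}$.*

*Proof of (a) and (b).* The convex hull of the boundaries in a planar graph with $k^2$ vertices has a linear formulation of size $O(k^6)$ [3]. If $\varphi$ is convex, then at integer $H$ the loss is the maximum of its $N$ secants through consecutive integers. Each secant is an affine function of $\nu$. Let $\mathcal K$ be the convex hull of the graphs of these functions over $\operatorname{conv}\{\nu(y)\}$. This formulation is exact, and has size $O(k^8)$ by Balas's construction for unions [2].

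For (b), build a layered network for each class. A node records a row number, the bits in that row, and the two running counts. Complete paths correspond to labels in the class, and $(\nu,L)$ is linear in the arc indicators. The unit flow polytope of the union of these networks projects onto $\mathcal M$. ∎

### 4.1 Parity checks

Let $U$ be the vertex set of a $g\times g$ grid, with $g$ even. Call $z\in\mathbb F_2^U$ *odd* if it has odd weight. A *check* is a pair $(J,a)$, where $J$ is a set of edges in which every vertex has odd degree, and $a\in\mathbb F_2^J$ has even weight. Define

$$M(J,a;z)=\#\{uv\in J:\ z_u+z_v\ne a_{uv}\}.$$

Summing over $J$ modulo 2 shows that $M$ is odd, and so at least 1, whenever $z$ is odd.

**Theorem 3.** *The matrix $M-\frac12$, indexed by checks and odd vectors, has PSD rank $2^{\Omega(g)}$.*

The proof is in Section 5. We first draw its consequences.

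**Corollary 1.** *For even $g$, the polytope $\operatorname{conv}\{b(z):z\text{ odd}\}$ has linear and semidefinite extension complexity $2^{\Theta(g)}$. It is the Newton polytope of a multilinear polynomial with coefficients in $\{0,1\}$ and arithmetic circuits of polynomial size.*

*Proof.* Since $M$ is affine in $b(z)$, the lower bound follows from Fact 1. The upper bound follows from the network above, with a parity bit in place of the counts. The polynomial is $\frac14(\mathcal Z(t)-\mathcal Z(t'))$, where $t'$ negates the weights on a perfect matching. ∎

### 4.2 From parity checks to the hinge loss

Place a square *window* of side $4g$ in the interior of the $k\times k$ grid. Divide it into $4\times4$ blocks indexed by $U$, and pair the blocks horizontally. In each pair, transfer the vertex in the second row and first column of the right block to the left block. The resulting sets, together with the outside of the window, are connected. We call them *cells*.

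Paired cells share six edges. Any other two cells share a multiple of four. Let $\hat z$ be the label equal to $z_u$ on cell $u$ and to 0 outside the window. Then

$$|b(\hat z)|\equiv2\sum_u z_u\pmod4.\tag{3}$$

The next lemma, proved in Appendix A, says that suitable scores isolate any one boundary length.

**Lemma 1.** *In each case of Theorem 2(c), there is a window with $g=\Theta(k)$ for which the following holds. For each value $K$ of $|b(\hat z)|$ with $z$ odd, there are a label $y^K$ and scores $\theta^K$, with $\|\theta^K\|_\infty=O(1)$, such that $L(y)+\langle\theta^K,\nu(y)\rangle$ is maximized exactly at the labels*

$$y^K+\hat z,\qquad |b(\hat z)|=K,$$

*and their complements. All other labels fall short by at least $\gamma=\Omega(N^{-3})$. On the maximizers, $\sigma$ is a constant with $\gamma\sigma=\Omega(N^{-3})$.*

*Proof of Theorem 2(c).* Fix $K$ and a check $(J,a)$, and assume $\gamma\le1$. For each $uv\in J$, select one edge between cells $u$ and $v$. Using these edges, write $M(J,a;z)$ as a constant plus $\langle\zeta,b(y^K+\hat z)-b(y^*)\rangle$, with $\zeta\in\{0,\pm1\}^N$.

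Put $\epsilon=\gamma/(4N)$ and $\theta=\theta^K-\epsilon\zeta$. The value of each label changes by at most $\gamma/4$, so the maximum is still attained among the labels in Lemma 1. Their values are now $\kappa-\epsilon\sigma M(J,a;z)$ for a constant $\kappa$. By (3), all the vectors $z$ involved are odd. Hence $h(\theta)\le\kappa-\epsilon\sigma$.

Since $\epsilon\sigma=\Omega(k^{-8})$, the hypothesis gives $h_{\mathcal K}(\theta)\le\kappa-\epsilon\sigma/2$ for large $k$. The affine function

$$(\mu,\lambda)\mapsto\frac{\kappa-\lambda-\langle\theta,\mu\rangle}{\epsilon\sigma}-\frac12$$

is therefore nonnegative on $\mathcal K$. It equals $M(J,a;z)-\frac12$ at the point of $y^K+\hat z$.

If $\mathcal K$ has size $r$, Fact 1 shows that the columns of $M-\frac12$ with $|b(\hat z)|=K$ have PSD rank at most $r+1$. Taking direct sums over $K$, the whole matrix has PSD rank at most $N(r+1)$. Now apply Theorem 3. ∎

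## 5 Lower bound for parity checks

We need three lemmas. The first represents an average of PSD matrices by a Gram matrix of controlled norm. The second constructs suitable averages in the grid. The third gives a functional that excludes the resulting representation.

### 5.1 One averaging step

For a matrix-valued function $Z$ on $\mathbb F_2^U$, write $\|Z\|^2=\mathbf E_z\|Z(z)\|_F^2$, with $z$ uniform. Let $\Xi$ be the group of even-weight vectors in $\mathbb F_2^3$, with characters $\chi_0=1,\chi_1,\chi_2,\chi_3$. For $0<\rho<1$, put

$$v(\xi)=\big(1,\ \rho\chi_1(\xi),\ \rho\chi_2(\xi),\ \rho\chi_3(\xi)\big)^\top.$$

A *move* is a pair $(\mathcal D,\tau)$, where $\mathcal D$ is a subspace of $\mathbb F_2^U$ and $\tau:\Xi\to\mathbb F_2^U$ is linear. A set $S\subseteq U$ *detects* the move if its indicator is orthogonal to $\mathcal D$ but not to $\tau(\Xi)$.

**Lemma 2.** *Suppose that each fixed $S$ detects a random move with probability at most $\rho^4$. For every PSD-valued $Z$, there are an outcome $(\mathcal D,\tau)$ and a PSD-valued $Z'$, of four times the order, such that $\|Z'\|\le2\|Z\|$ and, for all $z,\xi$,*

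$$\mathbf E_{d\in\mathcal D}\,Z(z+\tau(\xi)+d)=(v(\xi)\otimes I)^\top Z'(z)\,(v(\xi)\otimes I).\tag{4}$$

*Proof.* Choose an outcome for which the Fourier coefficients of $Z$ at detecting sets have total squared norm at most $\rho^4\|Z\|^2$. Let $P_\xi(z)$ be the left side of (4). Only detecting sets contribute to $P_\xi-P_{\xi'}$, so Parseval's identity gives

$$\|P_\xi-P_{\xi'}\|\le2\rho^2\|Z\|.\tag{5}$$

Fix $z$, and expand the PSD square root as $X_\xi=P_\xi(z)^{1/2}=\sum_p\hat X_p\chi_p(\xi)$. Set

$$G=\big[\hat X_0,\ \rho^{-1}\hat X_1,\ \rho^{-1}\hat X_2,\ \rho^{-1}\hat X_3\big],\qquad Z'(z)=G^\top G.$$

Then $G(v(\xi)\otimes I)=X_\xi$, which proves (4). Also $\|Z'(z)\|_F=\|GG^\top\|_F$, and for independent uniform $\xi,\xi'$,

$$GG^\top=\mathbf E_\xi P_\xi(z)+\frac{\rho^{-2}-1}{2}\,\mathbf E_{\xi,\xi'}(X_\xi-X_{\xi'})^2.\tag{6}$$

For PSD matrices $X,Y$ we have $\|(X-Y)^2\|_F\le\|X^2-Y^2\|_F$, by the argument of Powers and Størmer [16]. Indeed, in a basis where $X-Y$ is diagonal with entries $d_j$, the $j$th diagonal entry of $X^2-Y^2$ is $d_j(X_{jj}+Y_{jj})$, and $X_{jj}+Y_{jj}\ge|d_j|$.

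Apply this in (6), and take norms over $z$. By (5) and $\|P_\xi\|\le\|Z\|$, we get $\|Z'\|\le2\|Z\|$. ∎

### 5.2 An expander in the grid

For $m=6\cdot2^j$, $j\ge1$, let $\Gamma$ be a cubic bipartite Ramanujan graph with $m$ nodes [14]. Its spectral gap is at least $3-2\sqrt2$. So any set $W$ of at most $m/2$ nodes has at least $|W|/12$ edges leaving it.

For each node $i$ we will choose some grid edges, called *dominoes*. For each edge $e$ of $\Gamma$ at $i$ we will also choose a *terminal* $T_{i,e}\subseteq U$ of odd size. These define a move. The space $\mathcal D_i$ is spanned by the indicators of the dominoes, and $\tau_i(\xi)=\sum_{e\ni i}\xi_e\mathbf 1_{T_{i,e}}$. All these vectors have even weight.

**Lemma 3.** *For every $\delta>0$ there is an $s$ such that, for even $g\ge4ms$, the choices can be made at random, one node at a time, with the following properties.*

1. *Whatever the earlier choices, each fixed $S$ detects $(\mathcal D_i,\tau_i)$ with probability at most $\delta$.*
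2. *In every outcome the dominoes and terminals are pairwise disjoint. There is an edge set $J$, with all degrees odd, that contains one* bridge *from $T_{i,e}$ to $T_{j,e}$ for each edge $e=ij$ of $\Gamma$. No other edge of $J$ leaves a domino or a terminal.*

The proof is in Appendix B.

Fix an edge $e_0$ of $\Gamma$. For $\xi\in\Xi^m$ and $e=ij$, let $f_e(\xi)\in\{0,1\}$ be $\xi_{i,e}+\xi_{j,e}+\mathbf 1[e=e_0]$ modulo 2. The characters of $\Xi^m$ are $\chi_p=\prod_i\chi_{p_i}(\xi_i)$ for $p\in\{0,1,2,3\}^m$. Write $|p|$ for the number of nonzero entries of $p$, and put $D=m/1000$. The next lemma is the construction of [10], in the form used in [15].

**Lemma 4.** *There is a linear functional $\tilde{\mathbf E}$ with $\tilde{\mathbf E}1=1$, $\tilde{\mathbf E}f_e=0$ and $|\tilde{\mathbf E}\chi_p|\le1$, such that the matrix $(\tilde{\mathbf E}\chi_p\chi_{p'})_{|p|,|p'|\le D}$ is PSD.*

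*Proof.* For a set $F$ of edges of $\Gamma$, let $\psi_F=\prod_{e\in F}(-1)^{f_e}$. Up to sign this is a character. It is nontrivial at exactly those nodes that have one or two edges in $F$, which we call *mixed*. Since $\Gamma$ is connected, only $F$ and its complement give this character. As $\Gamma$ has $3m/2$ edges, we may set $\tilde{\mathbf E}\psi_F=1$ for $|F|<3m/4$, and let $\tilde{\mathbf E}$ vanish on all other characters. The first three properties follow.

Suppose $F$ has at most $2D$ mixed nodes. No edge joins a node with all its edges in $F$ to one with none. The smaller of these two node sets thus has at most $6D$ edges leaving it, and at most $72D$ nodes. Hence $F$ or its complement has at most $222D<3m/8$ edges.

Call two indices with $|p|,|p'|\le D$ equivalent if $\chi_p\chi_{p'}=\pm\psi_F$ for some $F$. Entries between different equivalence classes vanish. In a class with representative $p_0$, write $\chi_p\chi_{p_0}=\epsilon_p\psi_{F_p}$ with $\epsilon_p=\pm1$ and $|F_p|<3m/8$. Then

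$$\tilde{\mathbf E}\chi_p\chi_{p'}=\epsilon_p\epsilon_{p'}\tilde{\mathbf E}\psi_{F_p\triangle F_{p'}}=\epsilon_p\epsilon_{p'}.$$

So each block is PSD. ∎

### 5.3 Proof of Theorem 3

Let $\rho=64^{-1000}$, and take $s$ from Lemma 3 with $\delta=\rho^4$. For large $g$, choose $m$ with $g/(8s)\le m\le g/(4s)$. Suppose that

$$M(J,a;z)-\tfrac12=\operatorname{tr}\big(A_{J,a}B(z)\big)$$

with PSD matrices of order $r$.

We first rescale the factors (compare [5]). Restrict to the span of the ranges of the $B(z)$, and choose a convex combination of them with maximum determinant. Change basis to make it the identity. Optimality of the determinant gives $\operatorname{tr}B(z)\le r$. Also $\operatorname{tr}A_{J,a}$ is a convex combination of matrix entries, so it is at most $2g^2$. Put $B(z)=0$ for even $z$, so that $\|B\|^2\le r^2/2$.

Starting from $B$, apply Lemma 2 once for each node of $\Gamma$. At each step use the distribution of Lemma 3, given the outcomes already chosen. We obtain a PSD-valued function $Z$ with $r\times r$ blocks $Z_{p,p'}$, such that $\|Z\|\le2^m\|B\|$ and

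$$\mathbf E_d\,B\Big(z+\sum_i\tau_i(\xi_i)+d\Big)=\sum_{p,p'}\rho^{|p|+|p'|}\chi_p(\xi)\chi_{p'}(\xi)\,Z_{p,p'}(z).\tag{7}$$

Here $d$ is uniform in $\mathcal D_1+\dots+\mathcal D_m$. Half of all vectors are odd, so we can fix an odd $z$ with $\|Z(z)\|_F\le2^mr$.

Take $J$ from Lemma 3. Set $a_{uv}=z_u+z_v$ on $J$, and then flip the bit on the bridge of $e_0$. The result has even weight, so $(J,a)$ is a check.

Every argument of $B$ in (7) is odd, and is obtained from $z$ by flipping whole dominoes and terminals. It therefore disagrees with $a$ only on bridges. It disagrees on the bridge of $e$ exactly when $f_e(\xi)=1$. Taking the inner product of (7) with $A_{J,a}$ gives

$$\sum_ef_e(\xi)-\frac12=\sum_{p,p'}\rho^{|p|+|p'|}\,W_{p,p'}\,\chi_p(\xi)\chi_{p'}(\xi),\qquad W_{p,p'}=\operatorname{tr}\big(A_{J,a}Z_{p,p'}(z)\big).$$

The matrix $W$ is PSD, and its entries have absolute value at most $2g^2\,2^mr$.

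Now apply $\tilde{\mathbf E}$. The left side becomes $-\frac12$. On the right, the terms with $|p|,|p'|\le D$ sum to an inner product of two PSD matrices, which is nonnegative. There are at most $16^m$ other terms, and in each the power of $\rho$ is at most $\rho^D=64^{-m}$. Thus

$$\frac12\le16^m\cdot64^{-m}\cdot2g^2\,2^mr,$$

so $r\ge2^m/(4g^2)=2^{\Omega(g)}$. ∎

## A Proof of Lemma 1

Let $I(y)$ count the edges of $b(y+y^K)$ that have both ends in one cell. Then $I(y)=0$ exactly when $y$ is some $y^K+\hat z$ or its complement. Both $I$ and $H$ are affine in $b(y)$, with coefficients in $\{0,\pm1\}$. In the first two cases, take the largest even $g$ with $4g+2\le\lfloor k/2\rfloor$.

**Slack rescaling.** Take $y^K=y^*$, so that $I$ and $H$ are linear in $b(y)-b(y^*)$. Choose $\theta^K$ with $\langle\theta^K,b(y)-b(y^*)\rangle=-H/(2K)-I$. The value of $y$ is

$$\frac1N\Big(\frac K2-\frac{(H-K)^2}{2K}-HI\Big).$$

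Since $H\ge I$, the lemma holds with $\gamma=1/(2N^2)$ and $\sigma=K/N$.

**F-measure.** Take $y^K=y^*$, and place the window strictly inside the square on which $y^*$ is constant. Let $N^*=|b(y^*)|\ge1$. When $I=0$, the loss is $\psi(H)=H/(2N^*+H)$. On $[0,N]$ we have $0<\psi'\le\frac12$ and $\psi''\le-4/(27N^3)$.

Choose $\theta^K$ so that the value of $y$ is $L-\psi'(K)H-2I$. Among labels with $I=0$, it is largest at $H=K$, with gap at least $2/(27N^3)$. This maximum is nonnegative, while labels with $I\ge1$ have value at most $-1$.

**Nonconvex functions of Hamming distance.** By continuity, there are $0<a_0<a_1<1$ such that $\varphi$ exceeds its chord $\ell$ somewhere in $(a_0,a_1)$. For small $\kappa>0$, the function

$$\psi(t)=\varphi(t)-\ell(t)+\kappa(t-a_0)(t-a_1)$$

vanishes at $a_0,a_1$ and is positive somewhere between them. Let the integer $H_0\in[a_0N,a_1N]$ maximize $\psi(H_0/N)$. There is a constant $\delta>0$ such that, for large $k$, $H_0$ is at least $\delta N$ from both ends of this interval. Hence, for integers $H$ with $|H-H_0|\le\delta N$,

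$$\varphi(H/N)\le\varphi(H_0/N)+\beta\,\frac{H-H_0}N-\kappa\,\frac{(H-H_0)^2}{N^2},\tag{8}$$

where $\beta$ is bounded independently of $k$.

Center the window, and take the largest even $g$ with $4(4g+2)^2+12k+9\le\delta N$. Then $|b(\hat z)|\le\delta N-9$ for all $z$, and $9\le H_0-K\le(1-\delta)N$.

Color the grid as a checkerboard, and consider the black vertices neither in nor adjacent to the window. Those of degree four have total degree at least $(1-\delta)N$, and at least three have degree three. So some set of them has total degree $H_0-K$: use up to three vertices of degree three to fix the residue modulo 4, and vertices of degree four for the rest. Flip this set in $y^*$ to obtain $y^K$. Then

$$H(y^K+\hat z)=H_0-K+|b(\hat z)|.$$

Choose $\theta^K$ so that the value of $y$ is, up to a constant, $L-\beta H/N-(|\beta|+2)I$. By (8), among labels with $I=0$ it is largest exactly when $|b(\hat z)|=K$, with gap at least $\kappa/N^2$. Labels with $I\ge1$ fall short by at least 1. ∎

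## B Proof of Lemma 3

Distances in this section are $\ell_\infty$ distances. Let $s=u^2$, where $u$ is a large odd constant chosen below.

**The regions.** Split the grid into upper and lower halves, one for each side of $\Gamma$. The *seam* of a half is its row next to the other half. Give each edge of $\Gamma$ a strip of $s$ consecutive columns. Give each node a strip of $s$ consecutive rows in its half. Separate parallel strips from one another, and from the parallel borders of the halves, by at least $s$ lines. This is possible since $g\ge4ms$.

The region $\Omega_i$ is the union, within the half of $i$, of its row strip and the column strips of its three edges. Two regions in one half meet only where a row strip crosses a column strip.

**The random choices.** Visit the upper nodes first. For an upper node $i$ and an edge $e$ at $i$, divide the $u^2$ seam vertices of the strip of $e$ into $u$ segments of length $u$. Choose $T_{i,e}$ uniformly among them. For the lower end $j$ of $e$, let $T_{j,e}$ be a uniformly chosen single vertex directly below $T_{i,e}$. The edge between them is the bridge. In both cases, given the past, each vertex lies in a new terminal with probability at most $1/u$.

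At the step for $i$, call an edge *free* if it lies in $\Omega_i$ and has distance at least 2 from every earlier domino in this half. Mark each free edge with probability $\frac12$, independently of all other choices. A marked edge is *isolated* if no other marked edge is within distance 10. The dominoes of $i$ are the isolated edges at distance at least 2 from its terminals. Each free edge is isolated with probability at least an absolute constant $p_0>0$.

**Property 2.** Within one half, the dominoes and terminals are rectangles at pairwise distance at least 2, and none meets two opposite borders. The vertices at distance exactly 1 from any one of them form a connected set that avoids all of them. Paths can be rerouted through these sets, so the rest of the half is connected. It has even size, because the half has even size and contains an even number $3m/2$ of terminals.

In a connected graph, any vertex set of even size is the set of odd-degree vertices of some subgraph. Apply this in the rest of each half, with all its vertices. Apply it also in each upper terminal, with all vertices except the end of its bridge. These subgraphs, the dominoes and the bridges form $J$.

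**Property 1.** Condition on the past. An earlier domino of this half within distance 3 of $\Omega_i$ must be near a crossing between its own strip and a strip of $\Omega_i$. Distinct crossings are more than $s$ apart, and the earlier dominoes near one such crossing come from a single step. For large $s$, these dominoes are therefore more than 10 apart. They are also far from the borders of the half, and from the crossings of $\Omega_i$ with itself.

Turn each row of the row strip of $i$, and each column of its column strips, into a *track* as follows. Wherever the line comes within distance 1 of an earlier domino, reroute it through the vertices at distance exactly 2, on a side that stays within the strip. Each track consists of free edges and stays within distance 4 of its line. Every row track meets every column track, and each column track contains its seam vertex.

Fix $S$ and an integer $q$ with $100q\le s$. Call a track *split* if it meets both $S$ and its complement.

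Suppose fewer than $100q$ tracks are split. Then some row track lies on one side of $S$, and every unsplit column track lies on the same side. So fewer than $100q$ seam vertices of $\Omega_i$ lie on the other side. With probability at least $1-100q/u$, the three terminals avoid these vertices. Since the terminals have odd size, their intersections with $S$ then have equal parity. Thus $S$ is orthogonal to $\tau_i(\Xi)$ and does not detect the move.

Otherwise at least $50q$ parallel tracks are split. Select $q$ of them whose lines are pairwise at least 50 apart. On each, select an edge with exactly one end in $S$. These edges are at least 42 apart, so the events that they are isolated are independent. Each is within distance 1 of at most four seam vertices, and hence of a terminal with probability at most $4/u$. So one of them becomes a domino, except with probability at most $(1-p_0)^q+4q/u$. When this happens, $S$ is not orthogonal to $\mathcal D_i$ and does not detect the move.

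Choose $q$ with $(1-p_0)^q\le\delta/2$, and then a large odd $u\ge100q/\delta$. In both cases the probability of detection is at most $\delta$. ∎
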